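# Square-Root Regret in Polynomial Time for Full-Rank Switching Latent Bandits with Unknown Observation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a switching latent bandit, the rewards of $I$ arms take $V$ values and depend on a hidden Markov chain that the learner cannot influence. Russo et al. (2024) obtain regret of order $T^{2/3}$ against the oracle that acts greedily on the exact belief. They assume that every transition has probability at least $\epsilon$, that the stacked observation matrix has smallest singular value at least $\sigma>0$, and that this matrix is known. We keep their oracle and their first two assumptions, remove the third, and obtain expected regret $\widetilde{\mathcal O}(\sqrt T)$ in polynomial time. The transition matrix may be singular, so the parameters need not be identifiable.

The result extends to rank conditions on windows of any fixed length $m$, provided they hold both forward and backward in time. Under the forward condition alone, we obtain $\widetilde{\mathcal O}(T^{2/3})$ in polynomial time. If learning parity with noise is hard, no polynomial-time learner improves this second exponent, even for $m=2$ and a known observation model. Our algorithms take $m,\epsilon,\sigma$ as input, and our bounds are polynomial in $(IV)^m$, $1/\epsilon$ and $1/\sigma$.

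## 1 Introduction

A multi-armed bandit describes an agent that repeatedly picks an arm and sees only that arm's reward. Rewards often depend on a hidden and changing regime, such as the mood of a user or the phase of a market. When the regime follows a Markov chain that ignores the agent's choices, the problem is called a *switching latent bandit*, or *regime switching bandit*.

The two main approaches to this problem start by estimating the parameters. Russo et al. (2024) allow a singular transition matrix, but must be given the observation model. Zhou et al. (2021) learn the observation model, but need an invertible transition matrix. Both estimate from exploration rounds only, and both reach regret $T^{2/3}$.

With neither requirement, the parameters cannot be recovered. For example, if all rows of the transition matrix coincide, only the average of the observation model is visible. We ask whether an efficient learner needs either requirement, and which regret it can reach.

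**Contributions.** We assume positive transition probabilities throughout and use the belief-based oracle of Russo et al. (2024).

- Under their full-rank assumption, we give a polynomial-time algorithm with the optimal regret $\widetilde{\mathcal O}(\sqrt T)$. It knows neither the observation model nor the number of states, and it does not need invertible transitions. It also covers windows of length $m$ under a two-sided rank condition (Theorem 6.1).
- We show that $n$ exploration samples yield explicit features in which the expected rewards are linear up to an average error of order $1/n$. This holds even when no parameter can be estimated consistently (Lemma 6.1).
- Under the forward rank condition alone, we show that the best polynomial-time regret exponent is $2/3$ for every fixed $m\ge2$. The upper bound is unconditional, and the lower bound assumes that learning parity with noise is hard (Theorems 6.2 and 6.3).

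## 2 Related Works

**Latent bandits.** Maillard and Mannor (2014) study a fixed hidden state, and Hong et al. (2020) a changing one under Bayesian priors. Li and Stoltz (2026) consider a contextual variant. The closest works are Russo et al. (2024), whose matrix of consecutive observations is our starting point, and Zhou et al. (2021). The latter compete with the optimal long-run policy through a planning oracle, which is a different benchmark from ours.

**Partially observable MDPs.** Russo et al. (2025a) obtain $\widetilde{\mathcal O}(\sqrt T)$ regret when every single action has a known full-rank observation matrix. Russo et al. (2025b) treat unknown observation models with invertible transitions. Both use planning oracles, and in both every action is informative. Here only the arms *together* need to be informative.

For episodic problems, maximum likelihood gives $\sqrt T$ regret under one-step observability and $T^{2/3}$ under multi-step observability (Liu et al., 2022). The latter rate is statistically tight (Chen et al., 2023), whereas our lower bound is computational. The oracle-free method of Golowich et al. (2022) takes quasi-polynomial time.

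**Learning hidden Markov models.** Spectral methods need full-rank observation and transition matrices (Hsu et al., 2012; Anandkumar et al., 2014). Our factorization is a variant of their observable operators that avoids inverting the pair matrix. Without rank conditions, hidden Markov models encode noisy parities (Mossel and Roch, 2005), and our lower bound builds on that encoding. Given query access, Liu and Moitra (2025) and Golowich et al. (2025) control error growth by solving convex programs at prediction time. Our second algorithm borrows this idea without using queries.

**Reductions to linear bandits.** Exploring first and then running an almost linear bandit is a strategy of Jun et al. (2019) for bilinear rewards. Our weighted confidence bounds are those of He et al. (2022). Appendix B gives a tabular comparison.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|x\|_G^2=x^\top Gx$. For a matrix with $S$ columns, $\sigma_{\min}$ is its $S$-th singular value and $\dagger$ denotes the pseudoinverse. For strings, $uv$ is concatenation and $u_{i:j}$ is a substring, empty if $i>j$. Empty products equal $1$ or the identity $\mathrm{Id}$.

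**Learning parity with noise (LPN).** Let $\gamma\in\{0,1\}^k$ be uniform. An LPN sample is a pair $(x,v)$, where $x\in\{0,1\}^k$ is uniform and $v$ is $\langle\gamma,x\rangle \bmod 2$ flipped with probability $1/4$. The *LPN assumption* (Blum et al., 1993) says that no randomized polynomial-time algorithm distinguishes such samples from uniform pairs with constant advantage for all large $k$.

## 4 Problem Formulation

There are $S$ hidden states, a set $\mathbb I$ of $I\ge2$ arms, and a set $\mathbb V\subset[0,1]$ of $V$ rewards. The state $s_t$ follows a Markov chain with transition matrix $P$ and arbitrary initial law. At round $t$, the learner pulls $a_t$ and sees a reward $r_t$ whose law depends only on $(s_t,a_t)$.

A pair $y=(a,r)\in\mathbb Y:=\mathbb I\times\mathbb V$ is a *symbol*. The observation matrix is $O(y,s)=\Pr(r\mid s,a)$.

**Assumption 4.1 (Minimum transition probability).** *All entries of $P$ are at least $\epsilon>0$.*

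Let $\pi$ be the stationary distribution. Set $\Lambda=\operatorname{diag}(\pi)$, $D_y=\operatorname{diag}O(y,\cdot)$ and $A_y=P^\top D_y$. For a string $u$ of $k$ symbols, let
$$\alpha(u)=A_{u_k}\cdots A_{u_1}\pi,\qquad p(u)=\mathbf 1^\top\alpha(u).$$
Thus $p(u)$ is the stationary probability of the rewards in $u$ when the arms in $u$ are pulled.

Fix a depth $m\ge1$ and put $d=(IV)^m$. Define two $d\times S$ matrices, with rows indexed by $v\in\mathbb Y^m$:
$$F(v,s)=e_s^\top D_{v_1}P\cdots PD_{v_m}\mathbf 1,\qquad B(v,s)=\frac{\pi^\top D_{v_1}P\cdots PD_{v_m}e_s}{\pi(s)}.$$
They give the probability of a window conditionally on its first state and on its last state, respectively. Let $\sigma\in(0,1]$.

**Assumption 4.2 (Forward rank).** $\sigma_{\min}(F)\ge\sigma$.

**Assumption 4.3 (Backward rank).** $\sigma_{\min}(B)\ge\sigma$.

For $m=1$ we have $F=B=O$, so both conditions are exactly the full-rank assumption of Russo et al. (2024). For reversible chains, they coincide at every depth. Depths $m\ge2$ allow more states than symbols.

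**Learning objective.** Let $b_t$ be the posterior of $s_t$ given the learner's history, computed with the true parameters. Let $\mu_t(a)$ be the expected reward of arm $a$ under $b_t$. The regret is
$$\mathfrak R(T)=\sum_{t=1}^T\Big(\max_{a}\mu_t(a)-\mu_t(a_t)\Big).$$
The learner knows $\mathbb I,\mathbb V,T,m,\epsilon,\sigma$. It does not know $S$, $P$, $O$ or the initial law.

**Convention.** We set
$$\ell=\lceil4\epsilon^{-1}\log(2dT)\rceil,\qquad \kappa=\frac{2d\ell}{\epsilon\sigma},$$
and write $X\lesssim Y$ if $X\le\kappa^cY$ for an absolute constant $c$. In particular, $S,m,d,\ell,\log T\lesssim1$. Note that $(1-\epsilon)^\ell\le(2dT)^{-4}$.

## 5 Proposed Approach

### 5.1 A Factorization in Observable Terms

For a string $u$, let $N_u=(p(vuv'))_{v,v'\in\mathbb Y^m}$, and let $M=N_\emptyset$. Then
$$N_u=B\Lambda P\,D_{u_1}P\cdots D_{u_k}P\,F^\top .$$
Under Assumptions 4.2 and 4.3, the matrix $C_y=(F^\dagger)^\top D_y\Lambda^{-1}B^\dagger$ therefore satisfies
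$$N_{uyu'}=N_uC_yN_{u'},\qquad N_u=MC_{u_1}M\cdots C_{u_k}M. \tag{1}$$

Let $Z(X)=\mathbf 1^\top X\mathbf 1$ and $Z_a(X)=\mathbf 1^\top X\rho_a$. Here $\rho_a(v)=Ir$ if $v$ begins with $(a,r)$, and $\rho_a(v)=0$ if $v$ begins with another arm. Then $Z(N_u)=I^{2m}p(u)$, and the expected reward of arm $a$ after $u$ is
$$f(u,a)=Z_a(N_u)/Z(N_u).$$

### 5.2 Explore, then Linearize

We estimate $M$ and $N_y$, and fit $\widehat C_y$ to the relation $N_y=MC_yM$. Since $M$ may be singular, $\widehat C_y$ need not approach $C_y$. A Taylor expansion in the parameters is thus unavailable. We correct the estimate instead through *pairs of consecutive symbols*.

Given $\widehat M$ and the matrices $\widehat C_y$, define for a string $u$ of length $k$
$$L_j=\widehat M\widehat C_{u_1}\cdots\widehat M\widehat C_{u_j},\qquad \widehat N_u=L_k\widehat M .$$
For $k=\ell$, set
$$\widehat f(u,a)=\frac{Z_a(\widehat N_u)}{Z(\widehat N_u)},\qquad \psi_{u,a}(X)=\frac{Z_a(X)-\widehat f(u,a)Z(X)}{Z(\widehat N_u)} .$$
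Let $\theta$ collect a scalar $\theta_0$ and $d\times d$ matrices $\Theta_y,\Theta_{yy'}$ for $y,y'\in\mathbb Y$. It has at most $3d^4$ coordinates. The feature vector $\phi(u,a)$ is defined by
$$\langle\theta,\phi(u,a)\rangle=\theta_0\widehat f(u,a)+\psi_{u,a}\Big(\sum_{j=1}^{\ell-1}L_{j-1}\Theta_{u_ju_{j+1}}\widehat N_{u_{j+2:\ell}}+L_{\ell-1}\Theta_{u_\ell}\Big). \tag{2}$$
We take $\phi=0$ if $Z(\widehat N_u)=0$.

Below, $c_1$ and $c_2$ are large absolute constants. To *wait* means to pull a fixed arm for $\ell$ rounds.

> **Algorithm 1.** Set $n=\lceil\sqrt T\rceil$, $\tau=\kappa^{c_1}/n$ and $\beta=\kappa^{c_2}$.
>
> 1. Repeat $n$ times: wait, then pull $2m+1$ independent uniform arms and record the resulting string. Let $\widetilde p(u)$ be $I^{|u|}$ times the fraction of records beginning with $u$. Set $\widehat M=(\widetilde p(vv'))_{v,v'}$ and $\widetilde N_y=(\widetilde p(vyv'))_{v,v'}$.
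> 2. Call $y$ *frequent* if $\widetilde p(y)\ge\tau$. For each frequent $y$, compute
> $$\widehat C_y=\arg\min_C\ \|\widehat MC\widehat M-\widetilde N_y\|^2+\frac{\|C\|^2}{n\widetilde p(y)} .$$
> 3. Set $G=\mathrm{Id}$ and $z=0$. In each remaining round, let $u$ be the last $\ell$ symbols, and call $u$ *clean* if all of them are frequent.
>    - If $u$ is not clean, pull a fixed arm.
>    - Otherwise, pull an arm maximizing $\langle G^{-1}z,\phi(u,a)\rangle+\beta\|\phi(u,a)\|_{G^{-1}}$. With $\phi$ its feature and $r$ its reward, set $w=\min\{1,1/(\sqrt T\|\phi\|_{G^{-1}})\}$. Add $w\phi\phi^\top$ to $G$ and $wr\phi$ to $z$.

### 5.3 Learning under the Forward Condition Alone

Without Assumption 4.3, identity (1) can fail. We then learn the subspace containing the vectors
$$W(u)=I^{-(m+1)}\big(p(uv)\big)_{v\in\mathbb Y^{m+1}}.$$
For $x$ indexed by $\mathbb Y^{m+1}$ and $v\in\mathbb Y^m$, let $(\mathsf T_yx)(v)=x(yv)$ and $(\mathsf Hx)(v)=\frac1I\sum_yx(vy)$. Then
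$$\mathsf T_yW(u)=\mathsf HW(uy),\qquad \mathbf 1^\top W(u)=p(u),\qquad I\,\mathbf 1^\top\mathsf T_yW(u)=p(uy). \tag{3}$$

**The predictor.** We maintain a positive definite block-diagonal matrix $\Sigma=\operatorname{diag}(\Sigma_0,\dots,\Sigma_\ell)$, with each block indexed by $\mathbb Y^{m+1}$. It defines estimates $\widehat c(y\mid u)$ of $c(y\mid u)=p(uy)/p(u)$, recursively in $k=|u|\le\ell$.

Write $\widehat c_i=\widehat c(u_i\mid u_{1:i-1})$ for $i\le k$, put $\widehat c_{k+1}=1$, and solve
$$J(u)^2=\min\sum_{j=0}^k\|x_j\|^2_{\Sigma_j^{-1}}\quad\text{s.t.}\quad \mathsf T_{u_j}x_{j-1}=\widehat c_{j+1}\mathsf Hx_j\ \ (1\le j\le k),\quad \mathbf 1^\top x_k=1. \tag{4}$$
This least-squares problem is feasible because each $\mathsf T_y$ is onto, and $J(u)>0$. Let $(x_j)$ be its minimizer. For each arm $a$, let $\widehat c((a,\cdot)\mid u)$ be the Euclidean projection of $(I\mathbf 1^\top\mathsf T_{(a,r)}x_k)_{r\in\mathbb V}$ onto the simplex. Finally, put $g_j(u)=\Sigma_j^{-1/2}x_j/J(u)$, so that $\|g_j(u)\|\le1$.

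**Probes.** For a budget of $n$ probes, start from $\Sigma=\mathrm{Id}/n$ and $\Gamma=0$. A *probe* with a deterministic policy $\varpi$, mapping strings to arms, works as follows.

1. Draw $(j,k)$ uniformly from $\{0,\dots,\ell\}^2$. If $j>k$, set $X=0$ and stop.
2. Follow $\varpi$ for $j$ rounds, obtaining $u_{1:j}$. Then pull $m+1$ uniform arms, obtaining $v$.
3. Extend $u_{1:j}$ to a string $u$ of length $k$ by simulation, ignoring $v$. Arms follow $\varpi$. The first simulated reward is uniform on $\mathbb V$, and later ones are drawn from $\widehat c$.
4. Let $X$ vanish outside diagonal block $j$. That block is $e_vg_j(u)^\top$ if $j<k$, and $e_vg_j(u)^\top/V$ if $j=k$.
5. Add $X/n$ to $\Gamma$. If $\|\Sigma^{-1/2}\Gamma\|>1$, add $\Gamma\Gamma^\top$ to $\Sigma$ and reset $\Gamma=0$.

The *greedy rule* keeps the last $\ell$ symbols $u$ in memory and pulls an arm maximizing $\sum_rr\,\widehat c((a,r)\mid u)$, with fixed tie-breaking. Let $\varpi_\omega$ be this rule started with memory $\omega$.

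> **Algorithm 2.** Set $n=\lceil T^{2/3}\rceil$ and $h=\lceil T^{1/3}\rceil$. Repeat the following stage $n$ times, stopping at round $T$.
>
> 1. Starting from a fixed memory, run the greedy rule for $h+\ell$ rounds. Let $\omega_t$ be its memory before the $t$-th of them.
> 2. Draw $\omega$ uniformly from $\omega_1,\dots,\omega_h$. Wait, discarding the rewards. Make one probe with $\varpi_\omega$.

Both algorithms use $\kappa^{\mathcal O(1)}$ real arithmetic operations per round, counting square roots of scalars and matrices as primitives. On a Turing machine, the weights, bonuses, $g_j$ and $\widehat c$ can be rounded to $\mathcal O(\log(\kappa T))$ bits at negligible cost in the bounds. Everything else is rational linear algebra, so the total time remains polynomial.

## 6 Theoretical Analysis

All proofs are in Appendix A. We start with the estimation result behind Algorithm 1.

**Lemma 6.1.** *Suppose Assumptions 4.1–4.3 hold, $c_1$ is large enough and $\tau\le1$. With probability at least $1-1/T$ over step 1 of Algorithm 1, there is $\theta^*$ with $\|\theta^*\|\lesssim1$ such that, for every clean $u$ and every arm $a$,*
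$$|f(u,a)-\langle\theta^*,\phi(u,a)\rangle|\lesssim\frac1{n\min_jp(u_j)},\qquad \|\phi(u,a)\|\lesssim T .$$

The plug-in prediction $\widehat f$ has error of order $n^{-1/2}$, which would lead to regret $T^{2/3}$. The lemma squares this error, and the correction $\theta^*$ can be learned while exploiting.

**Theorem 6.1.** *Under Assumptions 4.1–4.3, Algorithm 1 satisfies*
$$\mathbb E\,\mathfrak R(T)\le\operatorname{poly}\big((IV)^m,\epsilon^{-1},\sigma^{-1},\log T\big)\sqrt T .$$
*In particular, this holds with $m=1$ under Assumption 4.1 and $\sigma_{\min}(O)\ge\sigma$.*

The exponent is optimal, since $S=1$ gives an ordinary bandit (Auer et al., 2002).

We now drop Assumption 4.3. Let $\mathcal U_k$ be the set of strings of length $k$ whose arms follow $\varpi$, so that $p$ is a probability distribution on $\mathcal U_k$. Define
$$\operatorname{err}(u)=\max_a\|\widehat c((a,\cdot)\mid u)-c((a,\cdot)\mid u)\|_1,\qquad \operatorname{Loss}(\Sigma,\varpi)=\sum_{u\in\mathcal U_\ell}p(u)\operatorname{err}(u),$$
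with $\operatorname{err}(u)=0$ if $p(u)=0$.

**Lemma 6.2.** *Suppose Assumptions 4.1 and 4.2 hold. Make $n\le T$ probes, each with a policy chosen from the past and an initial state drawn afresh from $\pi$. Let $\operatorname{Loss}_i$ be the loss of the matrix and policy with which probe $i$ starts. Then $\mathbb E\sum_i\operatorname{Loss}_i\lesssim\sqrt n$.*

**Theorem 6.2.** *Under Assumptions 4.1 and 4.2, Algorithm 2 satisfies*
$$\mathbb E\,\mathfrak R(T)\le\operatorname{poly}\big((IV)^m,\epsilon^{-1},\sigma^{-1},\log T\big)\,T^{2/3}.$$

**Theorem 6.3.** *Assume LPN, and fix $c,\delta>0$. No learner running in time $\operatorname{poly}(T,V,\epsilon^{-1},\sigma^{-1})$ guarantees*
$$\mathbb E\,\mathfrak R(T)\le\big(V/(\epsilon\sigma)\big)^c\,T^{2/3-\delta}$$
*for all $T$ and all three-armed instances satisfying Assumptions 4.1 and 4.2 with $m=2$. This remains true if the learner is given $O$.*

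The forward matrix of depth $2$ is a marginal of every deeper one, so the lower bound extends to each fixed $m\ge2$. The obstacle is purely computational. The hard family has $2^k$ members, and SquareCB (Foster and Rakhlin, 2020) attains regret $\mathcal O(\sqrt{kT})$ on it by enumerating them.

## 7 Discussion and Conclusions

With positive transitions and a full-rank observation matrix, an efficient learner reaches $\widetilde{\mathcal O}(\sqrt T)$ regret against the belief-based oracle without knowing that matrix and without invertible transitions. For longer windows, a two-sided rank condition preserves the exponent $1/2$. The forward condition alone gives exactly $2/3$ for efficient learners, assuming LPN.

We have not optimized the polynomial factors, and their degrees are large. Our results do not address the optimal long-run policy as a benchmark, chains with zero transition probabilities, or the backward condition alone.

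## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Anandkumar, Ge, Hsu, Kakade, Telgarsky (2014). Tensor decompositions for learning latent variable models. JMLR.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Blum, Furst, Kearns, Lipton (1993). Cryptographic primitives based on hard learning problems. CRYPTO.
- Cappé, Moulines, Rydén (2005). *Inference in Hidden Markov Models.* Springer.
- Chen, Wang, Xiong, Mei, Bai (2023). Lower bounds for learning in revealing POMDPs. ICML.
- Foster, Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML.
- Golowich, Liu, Shetty (2025). Provably learning from modern language models via low logit rank. arXiv:2512.09892.
- Golowich, Moitra, Rohatgi (2022). Learning in observable POMDPs, without computationally intractable oracles. NeurIPS.
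- He, Zhou, Zhang, Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
- Hong et al. (2020). Non-stationary latent bandits. arXiv preprint.
- Hsu, Kakade, Zhang (2012). A spectral algorithm for learning hidden Markov models. JCSS.
- Jun, Willett, Wright, Nowak (2019). Bilinear bandits with low-rank structure. ICML.
- Li, Stoltz (2026). A direct approach for handling contextual bandits with latent state dynamics. arXiv:2604.08149.
- Liu, Chung, Szepesvári, Jin (2022). When is partially observable reinforcement learning not scary? COLT.
- Liu, Moitra (2025). Model stealing for any low-rank language model. STOC.
- Maillard, Mannor (2014). Latent bandits. ICML.
- Mossel, Roch (2005). Learning nonsingular phylogenies and hidden Markov models. STOC.
- Russo, Metelli, Restelli (2024). Switching latent bandits. TMLR.
- Russo, Metelli, Restelli (2025a). Achieving $\widetilde{\mathcal O}(\sqrt T)$ regret in average-reward POMDPs with known observation models. AISTATS.
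- Russo, Metelli, Restelli (2025b). Spectral learning for infinite-horizon average-reward POMDPs. NeurIPS.
- Zhou, Xiong, Chen, Gao (2021). Regime switching bandits. NeurIPS.

## A Theoretical Results

We prove the statements of Section 6 in order, using the standard facts collected in Appendix C.

### A.1 Proof of Lemma 6.1

No constant hidden by $\lesssim$ in this proof depends on $c_1$. The entries of $N_u$ are nonnegative and sum to $I^{2m}p(u)$. Together with Lemma C.1(i), this gives
$$\|N_u\|\le d^2p(u),\qquad \|C_y\|\le\frac1{\sigma^2}\sum_s\frac{O(y,s)}{\pi(s)}\le\frac{p(y)}{\sigma^2\epsilon^2}. \tag{P.1}$$
Likewise, $\|\widehat M\|\le d^2$.

**Concentration.** By Lemma C.1(iii), the $n$ records are within total variation $n(1-\epsilon)^\ell$ of independent records started from $\pi$. For independent records, the number beginning with $u$ is binomial with parameter $p(u)/I^{|u|}$. Apply Proposition C.1 to the at most $3d^3$ strings of length $1$, $2m$ or $2m+1$. With probability at least $1-1/T$, all of them satisfy
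$$|\widetilde p(u)-p(u)|\lesssim\sqrt{p(u)/n}+1/n. \tag{P.2}$$
We work on this event from now on.

For large $c_1$, (P.2) gives $|\widetilde p(y)-p(y)|\le(p(y)+\tau)/4$. Hence
$$\tfrac12p(y)\le\widetilde p(y)\le2p(y)\ \text{ for frequent }y,\qquad p(y)\le2\tau\ \text{ otherwise.} \tag{P.3}$$
A frequent $y$ thus has $p(y)\ge\tau/2\ge1/n$. Since $p(vyv')\le p(y)$, we obtain, for such $y$,
$$\|\widehat M-M\|\lesssim n^{-1/2},\qquad\|\widetilde N_y-N_y\|\lesssim\sqrt{p(y)/n}. \tag{P.4}$$

**The fitted matrices.** Let $y$ be frequent. By (1), (P.1), (P.3) and (P.4), the objective in step 2 is $\lesssim p(y)/n$ at $C=C_y$. The same bound then holds at the minimizer. Define
$$\Theta^*_y=N_y-\widehat M\widehat C_y\widehat M,\qquad E_y=N_y-\widehat M\widehat C_yM=\Theta_y^*+\widehat M\widehat C_y(\widehat M-M).$$
Bounding the two terms of the objective separately and using (P.4) yields
$$\|\widehat C_y\|\lesssim p(y),\qquad \|\Theta_y^*\|+\|E_y\|\lesssim\sqrt{p(y)/n}. \tag{P.5}$$

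**First-order accuracy.** Let $u$ consist of $k\le\ell$ frequent symbols. Put $\zeta(u)=(n\min_jp(u_j))^{-1/2}$, with $\zeta(\emptyset)=n^{-1/2}$. Then $\zeta(u)\le\sqrt2\,\kappa^{-c_1/2}$. We claim that
$$\|N_u-\widehat N_u\|\lesssim\zeta(u)p(u)\qquad\text{and}\qquad\|N_u-\widehat N_u\|\le\frac{p(u)}{2d}. \tag{P.6}$$

Let $R_j=C_{u_j}M\cdots C_{u_k}M$. Telescoping the products $L_jMR_{j+1}$ over $j=0,\dots,k$ gives the exact identity
$$N_u-\widehat N_u=\sum_{j=1}^kL_{j-1}E_{u_j}R_{j+1}+L_k(M-\widehat M). \tag{P.7}$$

We argue by induction on $k$. Only the second bound in (P.6) is used for shorter strings, so constants do not accumulate. That bound gives $\|\widehat N_{u'}\|\le2d^2p(u')$ for every shorter string $u'$ of frequent symbols.

For $1\le j\le k$, we have $L_j=\widehat N_{u_{1:j-1}}\widehat C_{u_j}$ and $R_j=C_{u_j}N_{u_{j+1:k}}$. By (P.1), (P.5) and Lemma C.1(ii),
$$\|L_j\|\lesssim p(u_{1:j}),\qquad\|R_j\|\lesssim p(u_{j:k}). \tag{P.8}$$
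These bounds also hold for $L_0=R_{k+1}=\mathrm{Id}$. The $j$-th summand of (P.7) therefore has norm
$$\lesssim p(u_{1:j-1})\cdot\zeta(u)p(u_j)\cdot p(u_{j+1:k})\lesssim\zeta(u)p(u).$$
The last term obeys the same bound by (P.4), which also covers $k=0$. There are at most $\ell+1$ terms, so the first bound in (P.6) follows. For large $c_1$ it implies the second, closing the induction.

**Second-order expansion.** Now let $u$ be clean, so $k=\ell$. Define $\theta^*$ by $\theta_0^*=1$, the matrices $\Theta_y^*$ above, and
$$\Theta^*_{yy'}=E_yC_{y'}.$$
Blocks involving a symbol that is not frequent are set to zero. This vector does not depend on $u$, and $\|\theta^*\|\lesssim1$.

In (P.7), the summand $j=\ell$ and the last term add up to $L_{\ell-1}\Theta^*_{u_\ell}$. For $j<\ell$, the summand equals $L_{j-1}\Theta^*_{u_ju_{j+1}}N_{u_{j+2:\ell}}$. Hence $X:=N_u-\widehat N_u$ differs from the argument of $\psi_{u,a}$ in (2), evaluated at $\theta^*$, by
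$$X'=\sum_{j=1}^{\ell-1}L_{j-1}E_{u_j}C_{u_{j+1}}\big(N_{u_{j+2:\ell}}-\widehat N_{u_{j+2:\ell}}\big).$$
Each summand contains two small factors, $E_{u_j}$ and the final difference. By (P.1), (P.5), (P.6), (P.8) and Lemma C.1(ii),
$$\|X'\|\lesssim\zeta(u)^2p(u). \tag{P.9}$$

**The ratio.** We have $|Z(X)|\le d\|X\|\le p(u)/2$ and $Z(N_u)\ge p(u)$, so $Z(\widehat N_u)\ge p(u)/2$. Consequently $|\widehat f(u,a)|\lesssim1$, and $|\psi_{u,a}(Y)|\lesssim\|Y\|/p(u)$ for every matrix $Y$. Direct substitution gives
$$f(u,a)-\widehat f(u,a)=\psi_{u,a}(X)\Big(1-\frac{Z(X)}{Z(N_u)}\Big).$$
Since $\langle\theta^*,\phi(u,a)\rangle=\widehat f(u,a)+\psi_{u,a}(X-X')$, it follows that
$$|f(u,a)-\langle\theta^*,\phi(u,a)\rangle|\le|\psi_{u,a}(X')|+\frac{|\psi_{u,a}(X)Z(X)|}{Z(N_u)}\lesssim\zeta(u)^2 .$$

Finally, let $\|\theta\|\le1$. The $j$-th summand in (2) has norm $\lesssim p(u)/(p(u_j)p(u_{j+1}))\le n^2p(u)$, and the last term is bounded in the same way. Thus $\|\phi(u,a)\|\lesssim n^2\lesssim T$. $\square$

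### A.2 Proof of Theorem 6.1

Fix $c_1$ as in Lemma 6.1 and absorb it into $\lesssim$. If $\tau>1$, then $T\lesssim\sqrt T$ and there is nothing to prove. Otherwise, work on the event of the lemma. Step 1 costs at most $n(\ell+2m+1)\lesssim\sqrt T$.

**Rounds that are not clean.** Let $n_y$ count the occurrences of $y$ over the $T$ rounds. Given the past, $y$ has probability at most $p(y)/\epsilon$, by Lemma C.1(i). Hence $\mathbb Ee^{n_y}\le e^{2Tp(y)/\epsilon}$. With probability at least $1-1/T$,
$$n_y\le2Tp(y)/\epsilon+\ell\qquad\text{for all }y. \tag{P.10}$$
Each occurrence lies in at most $\ell$ windows. By (P.3), at most $\ell d(4T\tau/\epsilon+\ell)\lesssim\sqrt T$ rounds are not clean.

**Total approximation error.** From here on, sums range over the clean rounds of step 3. Let $u^t$ be the window at round $t$, and let
$$e_t=\max_a|\mu_t(a)-\langle\theta^*,\phi(u^t,a)\rangle|.$$
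Lemma C.1(iii) gives $|\mu_t(a)-f(u^t,a)|\le1/T$. By Lemma 6.1 and (P.10),
$$\sum_te_t\lesssim1+\frac\ell n\sum_{y\text{ frequent}}\frac{n_y}{p(y)}\lesssim\sqrt T. \tag{P.11}$$

**Confidence bounds.** Let $G_t,z_t$ be the values before round $t$, and let $\phi_t,w_t$ be the feature and weight used in it. Put $\widehat\theta_t=G_t^{-1}z_t$, $x_t=\|\phi_t\|_{G_t^{-1}}$ and $\xi_t=r_t-\mu_t(a_t)$. The bound on the features gives $\log\det G_t\lesssim1$. Since $G_t\succeq G_i\succeq\mathrm{Id}$ for $i<t$,
$$\|\widehat\theta_t-\theta^*\|_{G_t}\le\|\theta^*\|+\Big\|\sum_{i<t}w_i\xi_i\phi_i\Big\|_{G_t^{-1}}+\sum_{i<t}w_ix_ie_i .$$
Apply Proposition C.2 to $\sqrt{w_i}\phi_i$ and $\sqrt{w_i}\xi_i$. With probability at least $1-1/T$, the middle term is $\lesssim1$ for all $t$. The last term is $\lesssim1$ by (P.11), because $w_ix_i\le T^{-1/2}$. So the left side is at most $\beta$ for large $c_2$.

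**Summing the regret.** By optimism, and since rewards lie in $[0,1]$, a clean round has regret at most $2e_t+2\beta\min\{1,x_t\}$. If $w_t=1$, then $x_t\le T^{-1/2}$. Otherwise, $x_t=\sqrt T\,w_tx_t^2$. Each update multiplies $\det G$ by $1+w_tx_t^2$, so
$$\sum_t\min\{1,x_t\}\le\sqrt T+\sqrt T\sum_t\min\{1,w_tx_t^2\}\le\sqrt T\,(1+2\log\det G_{T+1})\lesssim\sqrt T .$$
The three failure events add at most $3$ to the expected regret. $\square$

### A.3 Proof of Lemma 6.2

Let $F_+$ be $I^{-(m+1)}$ times the forward matrix of depth $m+1$. Its columns are probability vectors, and
$$W(u)=F_+\alpha(u),\qquad \mathsf T_yF_+=I^{-(m+1)}FA_y,\qquad\mathsf HF_+=I^{-(m+1)}F. \tag{P.12}$$
Let $\mathcal W_0$ be the line spanned by $W(\emptyset)$, and let $\mathcal W_j$ be the range of $F_+$ for $j\ge1$. Let $\Pi$ be the orthogonal projector onto the complement of $\mathcal W_0\times\dots\times\mathcal W_\ell$. We first fix $\Sigma$ and $\varpi$, and write
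$$\bar J=\sum_{k=0}^\ell\sum_{u\in\mathcal U_k}p(u)J(u).$$

**The value of (4) controls the loss.** We claim that
$$\Pi\Sigma\Pi\preceq\lambda^2\mathrm{Id}\quad\Longrightarrow\quad\operatorname{Loss}(\Sigma,\varpi)\lesssim\lambda\bar J. \tag{P.13}$$
For $u$ of length $k$, put $c_i=c(u_i\mid u_{1:i-1})$ and $q(u)=\prod_{i\le k}\min\{c_i,\widehat c_i\}$. Set $q(u)=0$ if $p(u)=0$.

Suppose $q(u)>0$. By the hypothesis on $\Sigma$, the minimizer of (4) can be written as $x_j=F_+z_j+\xi_j$, where $\|\xi_j\|\le\lambda J(u)$ and $z_0$ is a multiple of $\pi$. Put $\delta_j=\widehat c_{j+1}z_j-A_{u_j}z_{j-1}$. The constraints and (P.12) give
$$I^{-(m+1)}F\delta_j=\mathsf T_{u_j}\xi_{j-1}-\widehat c_{j+1}\mathsf H\xi_j .$$
Hence $\|\delta_j\|_1\lesssim\lambda J(u)$ by Assumption 4.2. Unrolling the recursion shows that $z_k$ is a multiple of $\alpha(u)$ plus
$$\sum_{j=1}^k\frac{A_{u_k}\cdots A_{u_{j+1}}\delta_j}{\widehat c_{j+1}\cdots\widehat c_k}.$$

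By Lemma C.1(i), $|\delta_j|\le\|\delta_j\|_1\,\alpha(u_{1:j})/(\epsilon\, p(u_{1:j}))$ entrywise. The $j$-th summand thus has $1$-norm at most $\epsilon^{-1}\|\delta_j\|_1\prod_{i=j+1}^kc_i/\widehat c_i$. Moreover, $q(u)\prod_{i=j+1}^kc_i/\widehat c_i\le p(u)$ and $q(u)\le p(u)$. Therefore, for some scalar $\nu$,
$$x_k=\nu\,\frac{W(u)}{p(u)}+e,\qquad q(u)\|e\|_1\lesssim\lambda\,p(u)J(u).$$
Since $\mathbf 1^\top x_k=1$, we have $|\nu-1|\le\|e\|_1$. Projection onto the simplex is nonexpansive, so (3) gives
$$q(u)\operatorname{err}(u)\lesssim\lambda\,p(u)J(u). \tag{P.14}$$
This is trivial when $q(u)=0$.

The mass $\sum_{\mathcal U_k}q$ equals $1$ at $k=0$. From $k$ to $k+1$, it falls by at most $\frac12\sum_{\mathcal U_k}q\operatorname{err}$. As $q\le p$ and $\operatorname{err}\le2$,
$$\operatorname{Loss}\le\sum_{\mathcal U_\ell}q\operatorname{err}+2\Big(1-\sum_{\mathcal U_\ell}q\Big)\le\sum_{k=0}^\ell\sum_{\mathcal U_k}q\operatorname{err}.$$
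With (P.14), this proves (P.13).

**Probes measure $\bar J$.** By (3), the vectors $\widetilde x_j=(\prod_{i=j+2}^k\widehat c_i)W(u_{1:j})$ satisfy the homogeneous constraints of (4), and $\mathbf 1^\top\widetilde x_k=p(u)$. Thus $\widetilde x-p(u)x$ is a feasible direction at the minimizer $x$, and is $\Sigma^{-1}$-orthogonal to $x$. Dividing this relation by $J(u)$ gives
$$p(u)J(u)=\sum_{j=0}^k\Big(\prod_{i=j+2}^k\widehat c_i\Big)\big\langle g_j(u),\Sigma_j^{-1/2}W(u_{1:j})\big\rangle .$$
Fix $j\le k$ and $u\in\mathcal U_k$. A probe observes $(u_{1:j},v)$ with probability $W(u_{1:j})(v)$. If $j<k$, it simulates the rest of $u$ with probability $V^{-1}\prod_{i=j+2}^k\widehat c_i$. Summing over $u$, $j$ and $k$ yields
$$\bar J=V(\ell+1)^2\operatorname{tr}\big(\Sigma^{-1/2}\,\mathbb EX\big). \tag{P.15}$$
The same computation shows that the columns of block $j$ of $\mathbb EX$ lie in $\mathcal W_j$. Hence $\Pi\,\mathbb EX=0$.

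**Summing over probes.** Split the probes into epochs during which $\Sigma$ is constant. Let $\Sigma^{(e)}$ be the matrix of epoch $e$, and let $\Gamma_e$ be the last value of $\Gamma$ in that epoch, before any reset.

Since $\|X_i\|\le1$, we have $\sum_e\|\Gamma_e\|\le1$. Therefore $\mathrm{Id}/n\preceq\Sigma\preceq(1+1/n)\mathrm{Id}$ at all times. Each update at least doubles $\det\Sigma$, so the number of epochs is $\lesssim1$. The update rule also gives $\|(\Sigma^{(e)})^{-1/2}\Gamma_e\|\le2$.

Let $\mathbb E_i$ denote expectation given the past and the policy of probe $i$. Put
$$\Xi_e=\frac1n\sum_{i\in e}(X_i-\mathbb E_iX_i),\qquad Y^2=n\sum_e\|\Xi_e\|^2 .$$
The partial sum of the current epoch is known before each probe. The cross terms therefore have mean zero, and $\mathbb EY^2\le1$.

Since $\Pi\Gamma_e=\Pi\Xi_e$, the hypothesis of (P.13) holds at all times with $\lambda^2=(1+Y^2)/n$. Combining (P.13) and (P.15),
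$$\sum_i\operatorname{Loss}_i\lesssim\lambda n\sum_e\operatorname{tr}\big((\Sigma^{(e)})^{-1/2}(\Gamma_e-\Xi_e)\big)\lesssim\lambda n(2+Y)\lesssim\sqrt n\,(1+Y^2).$$
Taking expectations completes the proof. $\square$

### A.4 Proof of Theorem 6.2

The regret of each round is nonnegative and $nh\ge T$. It therefore suffices to bound the regret of all $n$ stages.

Fix a stage and $t\le h$. The memory $u$ used in round $t+\ell$ of the stage is generated by $\varpi_{\omega_t}$, starting from the belief at round $t$. That belief is at most $\pi/\epsilon$ entrywise, so $u$ has conditional probability at most $p(u)/\epsilon$. By Lemma C.1(iii), the regret of round $t+\ell$ is at most $\operatorname{err}(u)+2(1-\epsilon)^\ell$. Its conditional expectation is thus at most
$$\epsilon^{-1}\operatorname{Loss}(\Sigma,\varpi_{\omega_t})+2(1-\epsilon)^\ell .$$
The stage has at most $3\ell+m+1$ other rounds. Since the probe uses a uniformly chosen $\omega_t$,
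$$\mathbb E\,\mathfrak R(T)\lesssim n+h\,\mathbb E\sum_i\operatorname{Loss}_i .$$

Compare the true process with the one in which the state is redrawn from $\pi$ after each wait. Rewards seen while waiting are discarded. By Lemma C.1(iii), the laws of the retained data in the two processes are within total variation $n(1-\epsilon)^\ell$. As $\sum_i\operatorname{Loss}_i\le2n$, the two expectations of this sum differ by at most $1$. Lemma 6.2 applies to the second process, and gives $\mathbb E\,\mathfrak R(T)\lesssim n+h\sqrt n\lesssim T^{2/3}$. $\square$

### A.5 Proof of Theorem 6.3

Fix an integer $q\ge1$ with $3q\delta\ge6c+2$. For large $k$ and a secret $\gamma\in\{0,1\}^k$, put
$$T=k^{3q},\qquad\eta=T^{-1/3},\qquad\varrho=\frac1{4(k+1)} .$$
Inner products with $\gamma$ are taken modulo $2$.

**The instance.** A state consists of a *label* and a hidden bit $z$. The labels are $\mathsf{peek}$, $\mathsf{final}$, and the pairs $(j,x)$ with $1\le j\le k$ and $x\in\{0,1\}$. Thus $S=4(k+1)$.

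The initial state is uniform. At each step, with probability $\varrho$, the chain *jumps* to a uniform state. Otherwise it moves as follows, where $x'$ is a fresh uniform bit.

- From $(j,x,z)$ with $j<k$, it goes to $(\mathsf{peek},z)$ with probability $1/k$, and otherwise to $(j+1,x',z\oplus\gamma_{j+1}x')$.
- From $(k,x,z)$, it goes to $(\mathsf{final},z)$.
- From a peek or final state, it *restarts* at $(1,x',z_0\oplus\gamma_1x')$, with a fresh $z_0\sim\mathrm{Ber}(1/2-\eta)$.

The arms are $0,1,2$, with these base payoffs:

| State | Arm $a\in\{0,1\}$ | Arm $2$ |
|---|---|---|
| $(j,x,z)$ | $0$ | $0$ |
| $(\mathsf{peek},z)$ | $1$ | $z/2$ |
| $(\mathsf{final},z)$ | $\mathbb 1\{a=z\}$ | $0$ |

The reward is half the base payoff plus an offset in $[0,1/4)$ that identifies the label. It reveals both the label and the base payoff, and we may take $V=6(k+1)$. The matrix $O$ does not depend on $\gamma$.

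**The assumptions hold.** Assumption 4.1 holds with $\epsilon=\varrho/S=1/(16(k+1)^2)$.

The columns of $F/9$ are the laws of two symbols under uniform arms. Columns with different labels have disjoint supports. The two columns $f_0,f_1$ of one label are at total variation at least $1/(4k)$:

- At a peek or final state, the first pull reveals $z$ with probability at least $1/3$.
- From any other state, the second pull reveals it with probability at least $(1-\varrho)/(3k)$, and jumps contribute equally to both columns.

For real $t_0,t_1$, the norm $\|t_0f_0+t_1f_1\|_1$ is at least $|t_0+t_1|$. It is also at least $|t_i|\,\|f_0-f_1\|_1-|t_0+t_1|$ for $i=0,1$. Hence it is at least $(|t_0|+|t_1|)/(8k)$. As $F$ has $(18(k+1))^2$ rows, Assumption 4.2 holds with $\sigma=1/(16(k+1)^2)$.

Suppose a learner as in the statement exists. Since $V/(\epsilon\sigma)\le k^6$ for large $k$, it satisfies $\mathbb E\,\mathfrak R(T)\le T^{2/3}/k^2$ for every $\gamma$.

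**Low regret forces correct parities.** Cut the trajectory into *runs*, starting a new run at each jump and each restart. A run is *regular* if it begins with a restart. It is *complete* if it is regular and reaches a final state by round $T$. A complete run displays a vector $x\in\{0,1\}^k$ and ends with $z=\langle\gamma,x\rangle\oplus z_0$.

Call the labels and jump times the *skeleton*. Its law does not depend on $\gamma$. Given the skeleton, each run has one independent hidden bit: $z_0$ for a regular run, and a uniform bit otherwise. This bit affects the reward only at the peek or final state ending the run. It is therefore independent of the arm pulled there.

Let $K_1$ count the pulls of arm $2$ at peek states. Let $K_2$ count the complete runs whose last arm differs from $\langle\gamma,x\rangle$. Consider the rule that pulls $\langle\gamma,x\rangle$ when the last $k$ labels are $(1,x_1),\dots,(k,x_k)$, and pulls $0$ otherwise. The oracle is at least as good as this rule.

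In base payoff, the learner's expected loss against this rule is:

- at least $1/2$ for each pull counted by $K_1$;
- at least $2\eta$ for each run counted by $K_2$;
- nonnegative in every other round.

Thus $\mathbb E\,\mathfrak R(T)\ge\frac14\mathbb EK_1+\eta\,\mathbb EK_2$, and
$$\mathbb EK_1\le4T^{2/3}/k^2,\qquad\mathbb EK_2\le T/k^2. \tag{P.16}$$

Whatever the past, a block of $2k+2$ rounds contains a complete run with probability at least $(1-\varrho)^{2k+1}(1-1/k)^{k-1}>1/6$. With probability $1-o(1)$ as $k\to\infty$, there are therefore at least $T/(20k)$ complete runs. By (P.16), the last arm of a uniformly chosen complete run equals $\langle\gamma,x\rangle$ with probability $1-o(1)$.

**Peeks can be faked.** Consider the modified environment in which the bit shown at every peek state is fresh and uniform. Given the skeleton, each pull of arm $2$ at a peek state contributes at most
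$$\mathrm{KL}\big(\mathrm{Ber}(1/2-\eta)\,\|\,\mathrm{Ber}(1/2)\big)\le4\eta^2$$
to the divergence of the true interaction from the modified one. Other rounds contribute nothing. By the chain rule and (P.16), the total divergence is at most $16/k^2$. By Pinsker's inequality, the last arm of a uniformly chosen complete run is still correct with probability $1-o(1)$ in the modified environment.

**The distinguisher.** Given samples $(x,v)$, simulate the learner as follows.

1. Generate the skeleton, using the coordinates of a fresh sample $x$ as the label bits of each regular run.
2. When such a run is complete, use $z=v\oplus\mathrm{Ber}(1/2-2\eta)$ at its final state. At every other peek or final state, use a uniform bit.
3. Choose a complete run uniformly, and accept if its last arm equals its $v$. Reject if there is no complete run.

This takes time polynomial in $k$.

On LPN samples, $z$ differs from $\langle\gamma,x\rangle$ with probability $\frac14(\frac12+2\eta)+\frac34(\frac12-2\eta)=\frac12-\eta$. The simulation is then exactly the modified environment. The choice of the run and its last arm are independent of the noise in that run's sample, so we accept with probability at least $3/4-o(1)$.

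On uniform samples, $v$ is independent of that arm, so we accept with probability at most $1/2$. This contradicts the LPN assumption. $\square$

## B Comparison with Related Works

All results in the table assume a minimum transition probability. Bounds against different oracles are not directly comparable.

| | Zhou et al. (2021) | Russo et al. (2025a) | Russo et al. (2024) | Theorem 6.1 | Theorem 6.2 |
|---|---|---|---|---|---|
| Known observation model | No | Yes | Yes | No | No |
| Invertible transitions | Yes | No | No | No | No |
| Rank condition | Stacked arms | Each action | Stacked arms | Stacked arms, or two-sided windows | Forward windows |
| Planning oracle | Yes | Yes | No | No | No |
| Benchmark | Optimal policy | Optimal policy | Belief-based action | Belief-based action | Belief-based action |
| Regret, up to logarithms | $T^{2/3}$ | $\sqrt T$ | $T^{2/3}$ | $\sqrt T$ | $T^{2/3}$ |

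## C Useful Lemmas and Deviation Inequalities

The following facts are classical (see Cappé et al., 2005).

**Lemma C.1.** *Under Assumption 4.1:*

1. *(i) $\alpha(u)_s\ge\epsilon\,p(u)$ for every string $u$ and state $s$. In particular, $\pi(s)\ge\epsilon$ and $\sum_sO(y,s)\le p(y)/\epsilon$.*
2. *(ii) $p(u)p(u')\le p(uu')/\epsilon$ for all strings $u,u'$.*
3. *(iii) After $\ell$ steps, the law of the chain is within total variation $(1-\epsilon)^\ell$ of $\pi$. Two beliefs updated with the same $\ell$ symbols, of positive probability under both, end within total variation $(1-\epsilon)^\ell$ of each other.*

*Proof.* Each $\alpha(u)$, including $\pi$, has the form $P^\top z$ with $z\ge0$ and $\mathbf 1^\top z=p(u)$. This gives (i). Hence $\alpha(u)\ge\epsilon\,p(u)\pi$ entrywise, which gives (ii).

For (iii), let $\beta_j=D_{u_j}P\cdots D_{u_\ell}P\mathbf 1$ and $\beta_{\ell+1}=\mathbf 1$. Given the symbols, the states form a Markov chain with kernels
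$$\frac{P(s,s')\beta_{j+1}(s')}{(P\beta_{j+1})(s)}\ \ge\ \epsilon\,\frac{\beta_{j+1}(s')}{\|\beta_{j+1}\|_1},\qquad j=1,\dots,\ell .$$
These kernels do not depend on the initial belief, and each contracts total variation by a factor $1-\epsilon$. Taking $\beta_j=\mathbf 1$ for all $j$ gives the statement about the chain. $\square$

**Proposition C.1 (Bernstein's inequality).** *If $K\sim\mathrm{Bin}(n,q)$, then $|K/n-q|\le\sqrt{2q\ell/n}+\ell/n$ with probability at least $1-2e^{-\ell}$.*

**Proposition C.2 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $X_i$ be predictable vectors, let $\xi_i\in[-1,1]$ be martingale differences, and let $G_t=\mathrm{Id}+\sum_{i<t}X_iX_i^\top$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{i<t}\xi_iX_i\Big\|^2_{G_t^{-1}}\le\log\det G_t+2\log(1/\delta).$$
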